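# Testing Against Independence over Markov Broadcast Trees: The $(1-\epsilon)^{-1}$ Rate Boost Can Be Beaten, but Only by a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed testing against independence over a relay tree in which each sender broadcasts one message to all its children and every node except the root takes a decision. The sources are finite, memoryless, and Markov along the tree, and all decision centers have the same type-I error threshold $\epsilon$. For the two-hop line, Hamad, Wigger and Sarkiss showed that expected rate constraints are worth exactly a factor $(1-\epsilon)^{-1}$ on every rate, compared with maximum rate constraints and vanishing type-I errors. We determine the largest such boost over all trees up to a universal constant. For every $\epsilon\in(0,1)$ it strictly exceeds $(1-\epsilon)^{-1}$, already when three centers listen to one message. It never exceeds $15(1-\epsilon)^{-1}$, whatever the number of centers and the alphabets, and it is $1+O(\epsilon^{1/4})$ as $\epsilon\downarrow0$.

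## I. Introduction

In a wireless sensor network, one transmission is usually heard by several nodes. Each may have to raise its own alarm and inform nodes further away. If false alarms are tolerated with probability $\epsilon$, a sensor can save rate by occasionally leaving a decision center without useful information. With many centers it can also vary *which* centers it neglects. We ask how much this freedom is worth.

Testing against independence under a maximum rate constraint was solved for one link in [2]. Two-hop lines were treated in [3], [4], and two centers sharing a link in [5]. Salehkalaibar and Wigger [6] found that, on one link, an *expected* rate constraint multiplies the usable rate by $(1-\epsilon)^{-1}$.

Hamad, Wigger and Sarkiss [1] proved that the same boost is optimal on a two-hop Markov line whose two centers have equal thresholds. Their scheme uses a single choice of coding parameters and neglects both centers at the same time. They later settled unequal thresholds [7], Markov lines of any length [8], and two centers sharing a link [9]. For equal thresholds, their regions again give the boost $(1-\epsilon)^{-1}$ on lines and on a single shared link.

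In this paper we study Markov trees with broadcast links, which include these lines and shared links. We first show that the boost $(1-\epsilon)^{-1}$ is not optimal in general. For a three-center source built from points and lines over a large finite field, it is better to neglect one center at a time. A variant of this source gives the same conclusion on a three-hop line without the Markov chain.

Our main result is that no number of centers can improve the boost by more than a factor $15$. The direct way to bound the boost is to concatenate randomly drawn subschemes until all $K$ centers are served. As in set covering [10], this loses a factor of order $\log K$. We remove the dependence on $K$ by appending to a subscheme some *synthetic observations* of the centers it neglects. This roughly squares the probability of neglecting a center, at a cost in rate small enough to be paid infinitely often.

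*Notation:* Logarithms are to base 2, $a^+=\max\{a,0\}$, and $\mathrm{len}(\mathsf M)$ is the length of a bit-string $\mathsf M$. Inequalities and maxima of vectors, and the addition of a scalar to a vector, are componentwise.

## II. System Model

Consider a tree with nodes $0,1,\dots,K$ and root $0$. Let $p(k)$ be the parent of $k$. Let $\mathcal P(k)$ be the set of nodes on the path from the root to $k$, including $k$ and excluding the root. The nodes with children are called *senders* and form the set $\mathcal L$.

Node $k$ observes a sequence $Y_k^n$ over a finite alphabet. The observations are i.i.d. over time, with pmf

$$
\mathcal H=0:\quad P_{Y_0}\prod_{k=1}^K P_{Y_k|Y_{p(k)}},\qquad\qquad \mathcal H=1:\quad \prod_{k=0}^K P_{Y_k},\tag{1}
$$

where the marginals agree under the two hypotheses.

Each sender $\ell$ computes a bit-string $\mathsf M_\ell=\phi_\ell^{(n)}(Y_\ell^n,\mathsf M_{p(\ell)})$, which all its children receive. The root uses only $Y_0^n$. The expected rate constraints are

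$$
\mathbb E[\mathrm{len}(\mathsf M_\ell)\mid\mathcal H=0]\le nR_\ell,\qquad \ell\in\mathcal L,\tag{2}
$$

and all entries of $R=(R_\ell)$ are positive. Each node $k\ge1$ is a decision center and outputs $\hat{\mathcal H}_k=g_k^{(n)}(Y_k^n,\mathsf M_{p(k)})\in\{0,1\}$. Its error probabilities are

$$
\alpha_{k,n}=\Pr[\hat{\mathcal H}_k=1\mid\mathcal H=0],\qquad \beta_{k,n}=\Pr[\hat{\mathcal H}_k=0\mid\mathcal H=1].
$$

**Definition 1.** The region $\mathcal E^*(R,\epsilon)$ is the closure of the set of tuples $\theta\ge0$ for which some sequence of encoding and decision functions satisfies (2) and, for all $k$,

$$
\limsup_{n\to\infty}\alpha_{k,n}\le\epsilon,\qquad \liminf_{n\to\infty}\frac1n\log\frac1{\beta_{k,n}}\ge\theta_k .
$$

The region $\mathcal E_{\max}(R)$ is defined in the same way, with $\epsilon=0$ and with $\mathrm{len}(\mathsf M_\ell)\le nR_\ell$ in place of (2).

**Definition 2.** The *largest boost* $\Gamma(\epsilon)$ is the infimum of all $\gamma$ such that $\mathcal E^*(R,\epsilon)\subseteq\mathcal E_{\max}(\gamma R)$ for every tree, every source of the form (1), and every $R$.

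**Remark 1.** The network of [1] is the line $0\to1\to2$. For equal thresholds, Theorem 1 of [1] states that on this line

$$
\mathcal E^*(R,\epsilon)=\mathcal E_{\max}\big(R/(1-\epsilon)\big).\tag{3}
$$

By [9, Corollary 1], (3) also holds for a root with two children. A tree that violates (3) therefore needs at least three centers.

## III. Coding and Decision Schemes

Subsections A and B adapt the schemes of [3] and [1], [8] to trees. Subsection C describes the operations used in the proof of the main theorem.

### A. A basic scheme

A *parameter choice* $U$ consists of one test channel $P_{U_\ell|Y_\ell}$ with finite output alphabet for each sender. Its rates and exponents are

$$
r_\ell(U)=I(U_\ell;Y_\ell),\qquad e_k(U)=\sum_{v\in\mathcal P(k)}I(U_{p(v)};Y_v),
$$

where $U_{p(v)}\to Y_{p(v)}\to Y_v$ and the source follows $\mathcal H=0$.

Sender $\ell$ has a codebook of rate slightly above $r_\ell(U)$ and selects the first codeword jointly typical with $Y_\ell^n$. It sends an alarm flag if there is no such codeword or if its own tentative decision is $1$. Otherwise it sends the index of the codeword. The tentative decision of center $k$ is $0$ exactly when it receives the index of a codeword jointly typical with $Y_k^n$.

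### B. Variable-length coding with several parameter choices

An *$\epsilon$-plan* is a random pair $(U,\mathcal I)$ taking finitely many values, where $U$ is a parameter choice, $\mathcal I\subseteq\{1,\dots,K\}$, and

$$
\Pr[k\notin\mathcal I]\le\epsilon\quad\text{for every }k.
$$

The plan *serves* $\theta$ if $e_k(U)\ge\theta_k$ whenever $k\in\mathcal I$.

To implement a plan, the root partitions its sequences into one cell for each value of $(U,\mathcal I)$, with approximately the prescribed probabilities. The label of the observed cell accompanies every message, and the network runs the basic scheme for $U$. Centers in $\mathcal I$ output their tentative decisions. The others output $1$.

**Lemma 1.**

(a) If $r(U)\le R$ and $0\le\theta\le e(U)$, then $\theta\in\mathcal E_{\max}(R)$.

(b) If $H(Y_0)>0$ and an $\epsilon$-plan with $\mathbb E[r(U)]\le R$ serves $\theta\ge0$, then $\theta\in\mathcal E^*(R,\epsilon)$.

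**Lemma 2.** If $\epsilon\in[0,1)$ and $\theta\in\mathcal E^*(R,\epsilon)$, then for every $\delta>0$ some $(\epsilon+\delta)$-plan with $\mathbb E[r(U)]\le R+\delta$ serves $\theta-\delta$.

These lemmas are proved by known methods in Appendices A and B.

### C. Combining parameter choices

*Time-sharing* between $U$ and $U'$ gives any convex combination of $(r(U),e(U))$ and $(r(U'),e(U'))$. The *trivial* choice has constant outputs, so $r=0$ and $e=0$.

The *join* $U\vee U'$ uses the pairs $(U_\ell,U'_\ell)$, conditionally independent given $Y_\ell$. It satisfies

$$
r(U\vee U')\le r(U)+r(U'),\qquad e(U\vee U')\ge\max\{e(U),e(U')\}.\tag{4}
$$

The third operation is *repair*. Draw $N$ times from a plan, and consider the centers neglected by the $i$-th draw only. Sample synthetic observations for these centers from their posterior distributions given the other $N-1$ auxiliary variables, and append the samples to the $i$-th auxiliary variable. Lemma 4 in Appendix C bounds the rate that this costs.

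## IV. Results on the Exponents Region

**Theorem 1.** For every tree, every source of the form (1), every $R>0$ and every $\epsilon\in(0,1)$,

$$
\mathcal E^*(R,\epsilon)\subseteq\mathcal E_{\max}\Big(\frac{15\,R}{1-\epsilon}\Big).\tag{5}
$$

If $\epsilon<6^{-4}$, then also

$$
\mathcal E^*(R,\epsilon)\subseteq\mathcal E_{\max}\Big(\frac{R}{1-5\epsilon^{1/4}}\Big).\tag{6}
$$

*Proof:* See Appendix C. ∎

The proof produces a single parameter choice. Hence, when $H(Y_0)>0$, the single-choice scheme of [1] with expected rates $15R$ approaches every tuple in $\mathcal E^*(R,\epsilon)$. By (6), a small false-alarm tolerance saves only a small fraction of the rate, even when there are far more than $1/\epsilon$ centers.

**Theorem 2.** Let

$$
\kappa(\epsilon)=\begin{cases}17-18\epsilon,&0<\epsilon\le1/3,\\[2pt] \tfrac{33}{2}(1-\epsilon),&1/3\le\epsilon<1.\end{cases}
$$

For every prime power $q$, with $\Lambda=\log q$, there is a source on a root with three children for which the tuple $\theta=\frac32(\Lambda,\Lambda,\Lambda)$ satisfies

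$$
\theta\in\mathcal E^*(\kappa(\epsilon)\Lambda,\epsilon)\ \text{ for all }\epsilon\in(0,1),\qquad
\theta\notin\mathcal E_{\max}(R')\ \text{ for all }R'<17\Lambda-36 .
$$

Letting $q\to\infty$ and combining the two theorems gives, for all $\epsilon\in(0,1)$,

$$
\frac1{1-\epsilon}\;<\;\frac{17}{\kappa(\epsilon)}\;\le\;\Gamma(\epsilon)\;\le\;\frac{15}{1-\epsilon}.\tag{7}
$$

The example can also be placed on a line if the Markov chain is dropped.

**Corollary 1.** Let $\epsilon\in(0,1)$ and $0<\gamma<17/\kappa(\epsilon)$. On the line $0\to1\to2\to3$ there are a finite joint pmf (not required to be Markov along the line), a rate $R$, and an exponent triple with the following properties when the pmf is tested against the product of its marginals.

1. The triple is achievable with threshold $\epsilon$ and expected rate $R$ on each link.
2. It is not achievable with vanishing type-I errors and maximum rate $\gamma R$ on the first link, even if the other links are unlimited.

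*Proof:* See Appendix D. ∎

### A. The example

Take nine triples $G_m=(x_m,s_m,y_m)\in\mathbb F_q^3$, and divide the indices into groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of size three. Each triple describes a point and a line through it:

$$
A_m=(x_m,y_m),\qquad B_m=(s_m,\;y_m-s_mx_m),
$$

where the line is given by its slope and intercept.

Let $Y_0=(G_1,\dots,G_9)$ be uniform subject to the three checks

$$
\sum_{m\in\mathcal G_k}x_m=\sum_{m\in\mathcal G_{k+1}}s_m,\qquad k=1,2,3,\tag{8}
$$

with group indices read cyclically. Then $H(Y_0)=24\Lambda$. Each $G_m$ is uniform, so $H(A_m)=H(B_m)=2\Lambda$ and $I(A_m;B_m)=\Lambda$.

Center $k$ observes one of the six variables $A_m,B_m$ with $m\in\mathcal G_k$, together with its label. The labels are uniform and independent of each other and of $Y_0$. Thus

$$
e_k(U)=\frac16\sum_{m\in\mathcal G_k}\big[I(U;A_m)+I(U;B_m)\big].\tag{9}
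$$

A center reaches the exponent $\frac32\Lambda$ from its three points, and equally from its three lines. A check saves one field symbol when one center is sent points and the next is sent lines. These requirements conflict around the cycle, and Appendix D shows that no test channel avoids the conflict:

$$
I(U;Y_0)\ge4\sum_{k=1}^3e_k(U)-\Lambda-36\qquad\text{for every }P_{U|Y_0}.\tag{10}
$$

*Proof of Theorem 2:* Let $U^k$ consist of the points of $\mathcal G_k$ and the lines of $\mathcal G_{k+1}$. By (8) its entropy is at most $11\Lambda$, and by (9) it gives centers $k$ and $k+1$ an exponent of at least $\frac32\Lambda$. Adding the points of the remaining group gives a choice $U^{\rm all}$ of entropy at most $17\Lambda$ that does so for all three centers.

For $\epsilon\le1/3$, use each $U^k$ with probability $\epsilon$, and $U^{\rm all}$ otherwise. For $\epsilon\ge1/3$, use each $U^k$ with probability $(1-\epsilon)/2$, and the trivial choice otherwise. Both are $\epsilon$-plans that serve $\theta$ with expected rate at most $\kappa(\epsilon)\Lambda$. Lemma 1 gives the first claim.

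Now suppose $\theta\in\mathcal E_{\max}(R')\subseteq\mathcal E^*(R',0)$. Averaging (10) over the plan from Lemma 2 gives

$$
R'+\delta\ge12(1-\delta)\big(\tfrac32\Lambda-\delta\big)-\Lambda-36 .
$$

Letting $\delta\downarrow0$ gives the second claim. ∎

For $\epsilon=1/3$ and large $q$, the best single-choice scheme thus needs an expected rate of about $\frac{34}{3}\Lambda$, whereas three choices need only $11\Lambda$. The alphabets are very large: for $\epsilon\ge1/3$, the stated bounds contradict (3) once $q>2^{72}$.

## V. Conclusion

For testing against independence over Markov broadcast trees with a common type-I threshold, the boost $(1-\epsilon)^{-1}$ of [1] can be improved with three centers, but it is optimal within a universal constant for any number of centers.

The exact value of $\Gamma(\epsilon)$ remains open. For $\epsilon\ge1/3$ we have $34/33\le(1-\epsilon)\Gamma(\epsilon)\le15$, and for small $\epsilon$ the order of $\Gamma(\epsilon)-1$ lies between $\epsilon$ and $\epsilon^{1/4}$. Theorem 1 makes no claim about non-Markov sources, other alternative hypotheses, or additional private links.

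## Appendix A: Analysis of the Coding Schemes (Lemma 1)

By time-sharing with the trivial choice and taking closures, we may assume that the rate inequalities are strict. Fix $\delta>0$. Choose sufficiently small typicality constants, with a smaller constant for encoding than for deciding.

Under $\mathcal H=0$, the covering lemma [11] provides codebooks for which every sender finds a codeword with probability tending to one. The codeword selected by $p(k)$ depends only on $Y_{p(k)}^n$. By the conditional typicality lemma [11], it is jointly typical with $Y_k^n$ with probability tending to one. All type-I error probabilities therefore vanish.

Under $\mathcal H=1$, center $k$ decides $0$ only if every $v\in\mathcal P(k)$ passes its typicality test. The sequence $Y_v^n$ is independent of the observations of its ancestors. Given these observations, it passes with probability at most $2^{-n(I(U_{p(v)};Y_v)-\delta)}$ for large $n$. Multiplying along the path gives $\beta_{k,n}\le2^{-n(e_k(U)-K\delta)}$, which proves (a).

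For (b), the largest probability of a sequence $y_0^n$ tends to zero, so the cell probabilities can be made to converge to those of the plan. Since the label has constant length, (2) holds for large $n$. A union bound over the finitely many basic schemes gives $\alpha_{k,n}\le\epsilon+o(1)$. Finally, $\beta_{k,n}$ is at most the sum of the type-II error probabilities of the basic schemes with $k\in\mathcal I$. ∎

## Appendix B: Single-Letter Converse (Lemma 2)

We use the change-of-measure method of [12], as applied in [8]. It suffices to treat a tuple $\theta$ achieved by a sequence of codes. Let $P$ and $Q$ denote the laws under $\mathcal H=0$ and $\mathcal H=1$.

Let $\mathcal D_{\mathcal I}$ be the set of source sequences on which exactly the centers in $\mathcal I$ decide $0$, and put $\sigma_{\mathcal I}=P(\mathcal D_{\mathcal I})$. Then $\sum_{\mathcal I\not\ni k}\sigma_{\mathcal I}=\alpha_{k,n}$.

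Fix $\mathcal I$ with $\sigma_{\mathcal I}\ge1/n$ and let $\tilde P=P(\cdot\mid\mathcal D_{\mathcal I})$, so that $D(\tilde P\|P)\le\log n$. A tilde marks quantities computed under $\tilde P$.

### A. Exponents

Let $d_k$ be the divergence between the laws of $(\mathsf M_{p(k)},Y_k^n)$ under $\tilde P$ and under $Q$. For the root, use $Y_0^n$ alone, so that $d_0\le\log n$.

Under $Q$, the message $\mathsf M_{p(k)}$ is independent of $Y_k^n$. By data processing,

$$
\begin{aligned}
d_k&=\tilde I(\mathsf M_{p(k)};Y_k^n)+D(\tilde P_{\mathsf M_{p(k)}}\|Q_{\mathsf M_{p(k)}})+D(\tilde P_{Y_k^n}\|P_{Y_k^n})\\
&\le\tilde I(\mathsf M_{p(k)};Y_k^n)+d_{p(k)}+\log n .
\end{aligned}
$$

A center $k\in\mathcal I$ decides $0$ with $\tilde P$-probability one. Hence

$$
\log\frac1{\beta_{k,n}}\le d_k\le\sum_{v\in\mathcal P(k)}\tilde I(\mathsf M_{p(v)};Y_v^n)+(K+1)\log n.\tag{11}
$$

### B. Test channels

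Fix a sender $\ell$. Write $X=Y_\ell$ and $\mathsf M=\mathsf M_\ell$, and let $S$ collect the observations of the children of $\ell$. With $T$ independent and uniform on $\{1,\dots,n\}$, put $\tilde U=(\mathsf M,X^{T-1},S^{T-1},T)$. We have

$$
0\le n\tilde H(X_TS_T)-\tilde H(X^nS^n)=D(\tilde P_{X^nS^n}\|P_{XS}^n)-nD(\tilde P_{X_TS_T}\|P_{XS}).\tag{12}
$$

The entropy difference in (12) is therefore at most $\log n$, and so is $nD(\tilde P_{X_TS_T}\|P_{XS})$. The chain rule now gives, for every child $v$ of $\ell$,

$$
n\tilde I(\tilde U;X_T)\le\tilde H(\mathsf M)+\log n,\qquad \tilde I(\mathsf M;Y_v^n)\le n\tilde I(\tilde U;Y_{v,T}).\tag{13}
$$

Under $P$, the Markov chain $\mathsf M\to X^n\to S^n$ holds by (1). The chain rule and convexity of divergence give

$$
\log n\ge D(\tilde P_{S^n|X^n\mathsf M}\|P^n_{S|X}\mid\tilde P)\ge nD(\tilde P_{S_T|X_T\tilde U}\|P_{S|X}\mid\tilde P).
$$

By Pinsker's inequality, the law of $(\tilde U,X_T,S_T)$ is within total variation distance $\tau=O(\sqrt{(\log n)/n})$ of $P_{XS}\tilde P_{\tilde U|X_T}$.

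A change of at most $\tau$ in total variation changes any conditional entropy $H(A|B)$ by at most $2\tau\log|\mathcal A|+(1+\tau)h_b\big(\frac{\tau}{1+\tau}\big)$, where $h_b$ is the binary entropy function [13, Lemma 2]. This bound does not depend on the alphabet of $B$.

Let $U^{\mathcal I}$ be the parameter choice with the test channels $\tilde P_{\tilde U|X_T}$. Then (11) and (13) yield

$$
e_k(U^{\mathcal I})\ge\theta_k-o(1)\quad(k\in\mathcal I),\qquad r_\ell(U^{\mathcal I})\le\tfrac1nH(\mathsf M_\ell\mid\mathcal D_{\mathcal I})+o(1).
$$

### C. The plan

Use $(U^{\mathcal I},\mathcal I)$ with probability $\sigma_{\mathcal I}$ whenever $\sigma_{\mathcal I}\ge1/n$. With the remaining probability, use the trivial choice and the empty set. Center $k$ is neglected with probability at most $\alpha_{k,n}+2^K/n$. Moreover,

$$
\sum_{\mathcal I}\sigma_{\mathcal I}H(\mathsf M_\ell\mid\mathcal D_{\mathcal I})\le H(\mathsf M_\ell)\le nR_\ell+H(\mathrm{len}(\mathsf M_\ell))\le nR_\ell+O(\log n).
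$$

Taking $n$ large proves the lemma. ∎

## Appendix C: Proof of Theorem 1

We repeatedly use the following fact. If $W$ and $T$ are conditionally independent given $Z$, then

$$
I(Z;W|T)=H(W|T)-H(W|Z).\tag{14}
$$

Enlarging $T$, while keeping the conditional independence, can therefore only decrease this quantity.

### A. Synthetic observations

The next lemma uses conditionally independent copies, as in [14], and a chain-rule argument of the kind used in the pinning lemma [15]. It serves as an approximate form of the double Markov property [16, Lemma 1].

**Lemma 3.** Let $Z,S_1,\dots,S_m$ be finite random variables and $w_1,\dots,w_m\ge0$. There is a channel $P_{W|Z}$ with finite output alphabet such that, with $W\to Z\to S_k$,

$$
\sum_kw_kI(Z;S_k|W)\le I(Z;W),\tag{15}
$$

and, for every function $U$ of $Z$,

$$
I(Z;W|U)\le\sum_kw_kI(Z;S_k|U).\tag{16}
$$

*Proof:* Draw counts $n_k\in\{\lfloor w_k\rfloor,\lfloor w_k\rfloor+1\}$ with means $w_k$, independently of each other and of $Z$. Given $Z$, draw $n_k$ samples from $P_{S_k|Z}$ for each $k$, all independently. Let $W$ consist of the counts $\mathbf n$ and the samples.

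For fixed counts, the chain rule and (14) bound $I(Z;W|U)$ by $\sum_kn_kI(Z;S_k|U)$. Averaging gives (16).

Let $\psi_k(\mathbf n)$ be the value of $I(Z;S_k|W)$ for fixed counts $\mathbf n$. By (14), it is nonincreasing in every count. Let $\mathbf n^{(k)}$ be $\mathbf n$ with its $k$-th entry replaced by $\lfloor w_k\rfloor$.

For fixed counts, expand $I(Z;W)$ by the chain rule, and lower-bound each term by conditioning on all the other samples. Since $n_k-1\le\lfloor w_k\rfloor$, each sample of $S_k$ contributes at least $\psi_k(\mathbf n^{(k)})$. The count $n_k$ is independent of $\mathbf n^{(k)}$, and $\mathbf n^{(k)}\le\mathbf n$. Thus

$$
I(Z;W)\ge\sum_k\mathbb E[n_k\psi_k(\mathbf n^{(k)})]=\sum_kw_k\mathbb E[\psi_k(\mathbf n^{(k)})]\ge\sum_kw_k\mathbb E[\psi_k(\mathbf n)],
$$

which is (15). ∎

### B. Repairing $N$ parameter choices

Fix link weights $\mu_\ell>0$ and define the cost $c(U)=\sum_\ell\mu_\ell r_\ell(U)$.

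**Lemma 4.** Let $N\ge3$. Let $U^1,\dots,U^N$ be parameter choices, $\mathcal J_1,\dots,\mathcal J_N$ sets of centers, and $\lambda_1,\dots,\lambda_K\ge0$. Put $Z^i=\bigvee_{j\ne i}U^j$ and

$$
\nu=N\sum_i\sum_{j\ne i}\sum_{k\in\mathcal J_i}\lambda_k\big(e_k(Z^i)-e_k(U^j)\big).
$$

There are parameter choices $V^1,\dots,V^N$ with $e(V^i)\ge e(U^i)$ and

$$
\sum_i\Big[c(V^i)+\sum_{k\in\mathcal J_i}\lambda_k\big(e_k(Z^i)-e_k(V^i)\big)^+\Big]\le\frac N{N-2}\Big(\sum_ic(U^i)+\nu\Big).\tag{17}
$$

*Proof:* We treat one sender $\ell$ at a time. Write $X=Y_\ell$. Let $U_1,\dots,U_N$ be the outputs of its $N$ test channels, conditionally independent given $X$, and put

$$
Z_i=(U_j)_{j\ne i},\qquad \Omega=(X,U_1,\dots,U_N).
$$

Let $S_k$ be the observation of the child of $\ell$ in $\mathcal P(k)$, or a constant if there is no such child. The contribution of sender $\ell$ to $e_k(U^i)$ is then $I(U_i;S_k)$.

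Set $w_k=N\lambda_k/\mu_\ell$. Apply Lemma 3 to $Z_i$ and $(S_k,w_k)_{k\in\mathcal J_i}$ to obtain a channel $P_{W_i|Z_i}$. Generate $W=(W_1,\dots,W_N)$ through these channels with independent randomness, and let $W_{-j}$ omit $W_j$. The repaired auxiliary variables are $V_i=(U_i,W_i)$. They satisfy $V_i\to X\to S_k$ and $I(V_i;S_k)\ge I(U_i;S_k)$.

Define

$$
h=I(\Omega;W),\qquad a=\sum_jI(U_j;X),\qquad b=\sum_i\sum_{j\ne i}\sum_{k\in\mathcal J_i}w_kI(Z_i;S_k|U_j).
$$

*Step 1: bounding $h$.* The $W_i$ are conditionally independent given $\Omega$, and $U_j$ is a function of $Z_i$ for $i\ne j$. By (14) and (16),

$$
\sum_jI(\Omega;W_{-j}|U_j)\le\sum_j\sum_{i\ne j}I(Z_i;W_i|U_j)\le b.
$$

Also by (14),

$$
\sum_jI(\Omega;W_j|W_{-j},U_j)\le\sum_jI(\Omega;W_j|W_1,\dots,W_{j-1})=h.
$$

Adding these two bounds gives

$$
\sum_jI(\Omega;W|U_j)\le b+h.\tag{18}
$$

Since the $U_j$ are conditionally independent given $X$,

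$$
\sum_jI(U_j;W)\le a+\sum_jI(U_j;W|X)\le a+I(U_1,\dots,U_N;W|X)\le a+h.\tag{19}
$$

For each $j$ we have $h=I(U_j;W)+I(\Omega;W|U_j)$. Adding (18) and (19) thus gives $Nh\le a+b+2h$, that is,

$$
h\le\frac{a+b}{N-2}.\tag{20}
$$

*Step 2: rates.* By (18),

$$
\sum_iI(V_i;X)=a+\sum_iI(W_i;X|U_i)\le a+b+h.\tag{21}
$$

*Step 3: exponents.* The Markov chain $W_i\to Z_i\to S_k$ gives

$$
\big(I(Z_i;S_k)-I(V_i;S_k)\big)^+\le I(Z_i;S_k)-I(W_i;S_k)=I(Z_i;S_k|W_i).
$$

By (15) and $I(Z_i;W_i)\le h$,

$$
\sum_i\sum_{k\in\mathcal J_i}\frac{\lambda_k}{\mu_\ell}\big(I(Z_i;S_k)-I(V_i;S_k)\big)^+\le\frac1N\sum_iI(Z_i;W_i)\le h.\tag{22}
$$

By (20), the left sides of (21) and (22) add up to at most $\frac N{N-2}(a+b)$. Multiply by $\mu_\ell$ and sum over the senders. The terms $\mu_\ell a$ sum to $\sum_ic(U^i)$, and the terms $\mu_\ell b$ sum to $\nu$. The positive part of a sum is at most the sum of the positive parts, so (17) follows. ∎

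### C. Driving the neglect probability to zero

Let $\gamma(\epsilon)$ denote either $15/(1-\epsilon)$ on $(0,1)$ or $1/(1-5\epsilon^{1/4})$ on $(0,6^{-4})$. Let $e^{\max}$ be the exponent tuple of the choice $U_\ell=Y_\ell$. For $\theta\in\mathbb R^K$ define

$$
\rho(\theta)=\inf\{c(U):e(U)\ge\theta\}.
$$

**Lemma 5.** If $\theta_k<e_k^{\max}$ for all $k$ and an $\epsilon$-plan serves $\theta$, then $\rho(\theta)\le\gamma(\epsilon)\,\mathbb E[c(U)]$.

*Proof:* *Step 1: multipliers.* The function $\rho$ is nondecreasing, convex by time-sharing, and finite near $\theta$. It therefore has a subgradient $\lambda\ge0$ at $\theta$.

Write $\Delta_k(U)=(\theta_k-e_k(U))^+$. Apply the subgradient inequality at the points $e(U)$ and $\max\{\theta,e(U)\}$. At the first, $\rho$ is at most $c(U)$. At the second, it is at most $\rho(\theta)+c(U)$ by (4). Hence every $U$ satisfies

$$
\rho(\theta)\le c(U)+\sum_k\lambda_k\Delta_k(U),\tag{23}
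$$

$$
\sum_k\lambda_k\big(e_k(U)-\theta_k\big)^+\le c(U).\tag{24}
$$

For $\eta>0$, define

$$
f(\eta)=\inf\ \mathbb E\Big[c(U)+\sum_{k\in\mathcal I}\lambda_k\Delta_k(U)\Big],
$$

where the infimum is over all $\eta$-plans, whether or not they serve $\theta$. It suffices to prove $\rho(\theta)\le\gamma(\epsilon)f(\epsilon)$.

The function $f$ is nonincreasing, and

$$
f(\eta)\ge\rho(\theta)-\eta\sum_k\lambda_k\theta_k^+,\qquad f(\eta^s)\le sf(\eta)\quad(s=1,2,\dots).\tag{25}
$$

The first inequality follows from (23). For the second, join $s$ independent draws from a plan and take the union of their sets.

*Step 2: a recursion.* We claim that for every integer $N\ge3$,

$$
f\big((N-1)\eta^2\big)\le\frac N{N-2}\,(1+N^3\eta)\,f(\eta).\tag{26}
$$

Take an $\eta$-plan, and put $\bar c=\mathbb E[c(U)]$ and $\bar\Delta=\mathbb E\sum_{k\in\mathcal I}\lambda_k\Delta_k(U)$. Draw $N$ independent copies $(U^i,\mathcal I_i)$ and let

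$$
\mathcal J_i=\{k:\ k\notin\mathcal I_i,\ \ k\in\mathcal I_j\text{ for all }j\ne i\}.
$$

Apply Lemma 4 to each realization. The new plan chooses $i$ uniformly and uses $(V^i,\mathcal I_i\cup\mathcal J_i)$. It neglects a center only if copy $i$ and some other copy both neglect it, so it is an $(N-1)\eta^2$-plan.

We first bound $\mathbb E[\nu]$. For $j\ne i$,

$$
\mathbb 1\{k\in\mathcal J_i\}\big(e_k(Z^i)-e_k(U^j)\big)\le\mathbb 1\{k\notin\mathcal I_i\}\Big[\big(e_k(Z^i)-\theta_k\big)^++\mathbb 1\{k\in\mathcal I_j\}\Delta_k(U^j)\Big].
$$

The square bracket is independent of $\mathcal I_i$. Applying (24) to $Z^i$ and using $\mathbb E[c(Z^i)]\le(N-1)\bar c$, we obtain

$$
\frac{\mathbb E[\nu]}N\le N(N-1)\,\eta\,\big[(N-1)\bar c+\bar\Delta\big]\le N(N-1)^2\eta\,(\bar c+\bar\Delta).\tag{27}
$$

Next we bound the shortfalls $\Delta_k(V^i)$. For $k\in\mathcal I_i$ we have $\Delta_k(V^i)\le\Delta_k(U^i)$, and these centers contribute at most $\bar\Delta$. For $k\in\mathcal J_i$ and any fixed $j\ne i$,

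$$
\Delta_k(V^i)\le\Delta_k(U^j)+\big(e_k(Z^i)-e_k(V^i)\big)^+ .
$$

By independence of copies $i$ and $j$, the first terms contribute at most $\eta\bar\Delta$. The second terms are covered by (17). With (27), the objective of the new plan is at most

$$
(1+\eta)\bar\Delta+\frac N{N-2}\Big[\bar c+N(N-1)^2\eta(\bar c+\bar\Delta)\Big]\le\frac N{N-2}(1+N^3\eta)(\bar c+\bar\Delta),
$$

because $N(N-1)^2+1\le N^3$. This proves (26).

*Step 3: iteration.* For $N\ge6$ we have $256(N-1)\le N^4$, that is, $(N-1)N^{-8}\le(4N)^{-4}$. Monotonicity and (26) with $\eta=N^{-4}$ give

$$
f\big((4N)^{-4}\big)\le\frac{N+1}{N-2}\,f(N^{-4}).
$$

Put $F(N)=\frac N{N-4}f(N^{-4})$. Since $(N+1)(N-4)\le(N-1)(N-2)$, we get $F(4N)\le F(N)$. Iterating and using the first part of (25),

$$
\rho(\theta)\le\liminf_{t\to\infty}F(4^tN)\le\frac N{N-4}\,f(N^{-4})\qquad\text{for all integers }N\ge6.\tag{28}
$$

For $\epsilon<6^{-4}$, take $N=\lfloor\epsilon^{-1/4}\rfloor$. Then $N\ge6$, $N^{-4}\ge\epsilon$, and $N\ge\frac67\epsilon^{-1/4}$. Thus (28) gives $\rho(\theta)\le f(\epsilon)/(1-5\epsilon^{1/4})$.

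For general $\epsilon$, take $N=12$ and $s=\lceil10/\ln(1/\epsilon)\rceil$. Then $\epsilon^s\le12^{-4}$, because $4\ln12<10$. The inequality $\ln(1/\epsilon)\ge2(1-\epsilon)/(1+\epsilon)$ gives

$$
s\le\frac{6+4\epsilon}{1-\epsilon}\le\frac{10}{1-\epsilon}.
$$

By (25) and (28), $\rho(\theta)\le\frac32sf(\epsilon)\le15f(\epsilon)/(1-\epsilon)$. ∎

### D. Combining the links

Let $\theta\in\mathcal E^*(R,\epsilon)$, and let $\delta>0$ be small enough that $\epsilon+\delta$ lies in the domain of $\gamma$. The plan from Lemma 2 includes each center with positive probability, so $\theta-\delta\le e^{\max}$. Lemma 5 therefore applies to $\theta-2\delta$. For all positive weights $\mu$, it gives

$$
\inf_{U:\,e(U)\ge\theta-2\delta}\ \sum_\ell\mu_\ell r_\ell(U)\le\gamma(\epsilon+\delta)\sum_\ell\mu_\ell(R_\ell+\delta).
$$

Since rates are nonnegative, this extends to all $\mu\ge0$.

The set of vectors that dominate $r(U)$ for some $U$ with $e(U)\ge\theta-2\delta$ is convex and closed upwards. By the separating hyperplane theorem, its closure contains $\gamma(\epsilon+\delta)(R+\delta)$. Hence a single parameter choice satisfies

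$$
e(U)\ge\theta-2\delta,\qquad r(U)\le\gamma(\epsilon+\delta)(R+\delta)+\delta .
$$

Because $R>0$ and $\gamma$ is continuous, time-sharing with the trivial choice reduces the rates to at most $\gamma(\epsilon)R$, while multiplying the exponents by a factor that tends to one as $\delta\downarrow0$. Lemma 1(a) and closedness give $\theta\in\mathcal E_{\max}(\gamma(\epsilon)R)$. ∎

## Appendix D: Converse Proofs for the Example

### A. Proof of (10)

We first show that *every* pmf on the solutions of (8) satisfies

$$
H(G_1,\dots,G_9)\le\frac23\sum_{m=1}^9\big[H(A_m)+H(B_m)\big]+\Lambda+36.\tag{29}
$$

Step 1 is an entropy form of the Loomis–Whitney inequality in the Heisenberg group [17], [18]. We refine it by recording which coordinate accounts for the additive term.

*Step 1: one triple.* We omit the index $m$. Draw $A'$ from $P_{A|B}$ with fresh randomness, and let $E=\mathbb 1\{A'=A\}$. Define $\tau=s$ if $E=1$, and $\tau=x$ if $E=0$.

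A line is determined by two distinct points, and also by a point and a slope. Therefore

$$
2H(G)-H(B)=H(A,A',B)\le2H(A)+\Pr[E=1]\,H(s\mid E=1).
$$

A point is determined by a line through it and its abscissa. Therefore

$$
H(G)-H(B)=H(A|B,A')\le1+\Pr[E=0]\,H(x\mid E=0).
$$

Adding gives $3H(G)\le2H(A)+2H(B)+H(\tau|E)+1$.

Do this for all nine triples and put $\mathbf E=(E_1,\dots,E_9)$. Since $H(\tau_m|E_m)\le H(\tau_m|\mathbf E)+8$,

$$
H(G_m)\le\tfrac23\big[H(A_m)+H(B_m)\big]+\tfrac13H(\tau_m|\mathbf E)+3.\tag{30}
$$

*Step 2: the checks.* Condition on a value $\mathbf e$ of $\mathbf E$. Each $\tau_m$ is now a fixed coordinate of $G_m$ and occurs in exactly one check. Put $h_m=H(\tau_m|\mathbf E=\mathbf e)\le\Lambda$, and select in each group an index that maximizes $h_m$.

No check involves all three groups. Two of the selected indices, say $i$ and $j$, therefore have $\tau_i$ and $\tau_j$ in different checks. Only one check involves both of their groups. After exchanging $i$ and $j$ if necessary, the check containing $\tau_j$ does not involve $G_i$.

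Consequently $\tau_j$ is a function of the seven triples other than $G_i,G_j$, and $\tau_i$ is a function of the eight triples other than $G_i$. The chain rule, with $G_j$ second to last and $G_i$ last, gives

$$
H(G_1,\dots,G_9|\mathbf E=\mathbf e)\le\sum_mH(G_m|\mathbf E=\mathbf e)-h_i-h_j .
$$

By the selection rule, $\frac13\sum_mh_m\le h_i+h_j+\Lambda$. Averaging over $\mathbf e$ and using $H(\mathbf E)\le9$,

$$
H(G_1,\dots,G_9)\le\sum_m\Big[H(G_m)-\tfrac13H(\tau_m|\mathbf E)\Big]+\Lambda+9 .
$$

Together with (30), this proves (29).

*Step 3: test channels.* Apply (29) to the law of $Y_0$ given $U=u$, and average over $u$. By (9),

$$
24\Lambda-I(U;Y_0)\le\frac23\Big(36\Lambda-6\sum_ke_k(U)\Big)+\Lambda+36,
$$

which is (10). ∎

### B. Proof of Corollary 1

Take the source of Section IV-A and $\delta\in(0,1)$. Let $Y_k'$ equal $Y_k$ with probability $\pi_k=\delta^{3-k}$ and be erased otherwise, independently for each $k$. Then $I(U;Y_k')=\pi_ke_k(U)$ and $I(Y_0;Y_k')=2\pi_k\Lambda$. Set $\theta_k'=\frac32\pi_k\Lambda$ and $R=\kappa(\epsilon)\Lambda$.

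If the relays forward the root's message unchanged, the line behaves like a root with three children. The plan from Theorem 2 then achieves $\theta'$ with expected rate $R$ on each link.

Now suppose that $\theta'$ is achieved with vanishing type-I errors and a first message $\mathsf M$ of maximum rate $R'$. The decision of center $k$ is a function of $(\mathsf M,Y_1'^n,\dots,Y_k'^n)$. Data processing and the chain rule give

$$
\begin{aligned}
(1-\alpha_{k,n})\log\frac1{\beta_{k,n}}-1&\le\sum_{j\le k}I\big(Y_j'^n;\mathsf M,Y_{j+1}'^n,\dots,Y_k'^n\big)\\
&\le I(\mathsf M;Y_k'^n)+2n\Lambda\sum_{j<k}\pi_j,
\end{aligned}
$$

where the last step uses conditional independence given $Y_0^n$.

Let $U=(\mathsf M,Y_0^{T-1},T)$ with $T$ independent and uniform. Then $U\to Y_{0,T}\to Y'_{k,T}$, and

$$
I(U;Y_{0,T})\le R'+\tfrac1n,\qquad I(\mathsf M;Y_k'^n)\le n\pi_ke_k(U).
$$

Since $\sum_{j<k}\pi_j\le2\delta\pi_k$, it follows that $e_k(U)\ge(\frac32-4\delta)\Lambda-o(1)$ for each $k$. By (10),

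$$
R'\ge(17-48\delta)\Lambda-36 .
$$

For small $\delta$ and large $q$, this exceeds $\gamma\kappa(\epsilon)\Lambda=\gamma R$. ∎
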